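# Sparse Johnson–Lindenstrauss by Comparison with a Dense Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sparse Johnson–Lindenstrauss Transform (SJLT) of Kane and Nelson is a random matrix with $m$ rows and exactly $s$ non-zero entries per column. These entries equal $\pm1/\sqrt s$, with independent uniform signs and negatively correlated positions. We give a one-page proof that it preserves the squared norm of any fixed vector up to a factor $1\pm\varepsilon$, with failure probability below $\delta$, whenever $m\ge 8\varepsilon^{-2}\ln(2/\delta)$ and $s\ge 8\varepsilon^{-1}\ln(2/\delta)$. The proof observes that the moments of the error are dominated, term by term, by those for a dense sign matrix whose rows are each counted with probability $(s/m)^2$. What remains is the textbook calculation for dense matrices. We use no Hanson–Wright inequality, decoupling, matrix norms or graph counting.

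**Keywords and phrases** dimensionality reduction, sparse random projections, moment comparison

## 1 Introduction

Many algorithms on Euclidean data depend only on pairwise distances, and they run faster when the data have fewer coordinates. Johnson and Lindenstrauss (JL) showed that few coordinates are needed if the distances may be slightly distorted.

▶ **Lemma 1** (JL lemma [10]). *Let $0<\varepsilon<1$. Any set of $n\ge2$ points in $\mathbb R^d$ can be mapped into $\mathbb R^m$, with $m=O(\varepsilon^{-2}\log n)$, so that every pairwise distance changes by a factor between $1-\varepsilon$ and $1+\varepsilon$.*

The lemma follows from a union bound over pairs of points, given a random matrix $\Pi\in\mathbb R^{m\times d}$ such that

$$\mathbb P\big(\,\big|\|\Pi x\|_2^2-1\big|>\varepsilon\big)<\delta\qquad\text{for each unit vector }x\in\mathbb R^d.\tag{1}$$

For $0<\varepsilon,\delta<1/2$ this can be achieved with $m=O(\varepsilon^{-2}\log(1/\delta))$, which is optimal unless $d$ is smaller still [9, 11].

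The cost of computing $\Pi x$ has been reduced both by Fourier methods [2] and by making $\Pi$ sparse [1, 5]. If each column has $s$ non-zero entries, then each non-zero coordinate of $x$ costs $O(s)$ operations. Kane and Nelson [12] proved that their SJLT satisfies (1) with the optimal order of $m$ and with $s=O(\varepsilon m)$. They estimated a high moment of the error by counting multigraphs.

Cohen, Jayram and Nelson [4] found two simpler proofs. Both compare monomials in order to treat the positions of the non-zero entries as independent. The first proof also needs the Hanson–Wright inequality, bounds on two matrix norms, and a moment bound for the binomial distribution. The second needs a decoupling inequality, two applications of a Gaussian replacement lemma, and a singular value decomposition to handle the resulting bilinear form.

The later treatments of Li [14] and Mackenzie [15] also go through Hanson–Wright inequalities. Other analyses pursue further goals. Cohen [3] trades sparsity against dimension using trace inequalities, and Houen and Thorup [7] use decoupling to allow weaker hash functions. Jagadeesan [8] and Skórski [16] treat a sign-consistent variant. Garivier and Pilliat [6] give an elementary analysis for independent entries, where the permitted sparsity depends on the data. Skórski [17] derives sub-Poisson tail bounds for sparse projections, aiming at sharp constants. We have not compared that argument with ours line by line, and we claim no priority for our constants.

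**Our Main Contribution.** We prove the main theorem of [4], their Theorem 5, for all the distributions it covers, by a shorter argument that quotes no inequality for quadratic forms. We keep the comparison of monomials and change its target. Instead of passing to a sparse matrix with independent entries, which still has to be analyzed, we pass to a *dense* matrix with randomly deleted rows. All the other tools listed above for the two proofs in [4] then become unnecessary. We need only a standard scalar estimate, which we prove from Gaussian integrals that the second proof in [4] uses as well.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. A *Rademacher* variable is uniform on $\{-1,1\}$. Sums over $i\ne j$ run over ordered pairs. Throughout, $x\in\mathbb R^d$ is a fixed unit vector.

The following lemma is the usual estimate for one row of a dense sign matrix. Its proof, which linearizes a square with an auxiliary Gaussian, is well known; see [18, Theorem 2.6] or [6, Section 2.1].

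▶ **Lemma 2.** *Let $Y=\sum_i\sigma_ix_i$, where the $\sigma_i$ are independent Rademachers. For $0\le t<1/2$,*

$$\mathbb E\,e^{t(Y^2-1)}\le 1+\frac{t^2}{1-2t}.$$

**Proof.** Let $g\sim\mathcal N(0,1)$ be independent of $Y$. For real $u$ we have $\mathbb E\,e^{ug}=e^{u^2/2}$ and $\mathbb E\,e^{uY}=\prod_i\cosh(ux_i)\le e^{u^2/2}$. Averaging $e^{\sqrt{2t}\,gY}$ in the two possible orders therefore gives

$$\mathbb E\,e^{tY^2}=\mathbb E\,e^{\sqrt{2t}\,gY}\le\mathbb E\,e^{tg^2}=\frac1{\sqrt{1-2t}}.$$

Since $e^{-2t}\le1-2t+2t^2$, it follows that

$$\mathbb E\,e^{t(Y^2-1)}\le\sqrt{\frac{e^{-2t}}{1-2t}}\le\sqrt{1+\frac{2t^2}{1-2t}}\le1+\frac{t^2}{1-2t}.\qquad◀$$

We now define the transform. Fix integers $1\le s\le m$ and put $p=s/m$. A random $m\times d$ matrix $\Pi$ has an *SJLT distribution* if $\Pi_{r,i}=\eta_{r,i}\sigma_{r,i}/\sqrt s$, where the $\sigma_{r,i}$ are independent Rademachers and $\eta$ is a random $\{0,1\}$-matrix, independent of $\sigma$, with two properties.

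**(a)** Every column of $\eta$ contains exactly $s$ ones.

**(b)** For every $S\subseteq[m]\times[d]$, we have $\mathbb E\prod_{(r,i)\in S}\eta_{r,i}\le p^{|S|}$.

This is the class considered in [4], whose further condition $\mathbb E\,\eta_{r,i}=p$ follows from (a) and (b). The columns of $\eta$ need not be independent. The class includes both constructions of [12]. In one, each column independently occupies a uniformly random set of $s$ rows. In the other, each column independently occupies one uniformly random row in each of $s$ equal blocks.

Put $y_{r,i}=\sigma_{r,i}x_i$, so that $s\|\Pi x\|_2^2=\sum_r\big(\sum_i\eta_{r,i}y_{r,i}\big)^2$. By (a), the diagonal terms of these squares add up to $\sum_ix_i^2\sum_r\eta_{r,i}=s$. The error, scaled by $s$, is thus

$$W:=s\big(\|\Pi x\|_2^2-1\big)=\sum_{r=1}^m\sum_{i\ne j}\eta_{r,i}\eta_{r,j}\,y_{r,i}y_{r,j}.\tag{2}$$

## 3 Proof Overview

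A term of (2) is present only when two specified positions in a row are both occupied, which has probability at most $p^2$. We compare this with a model in which all the terms of a row are present or absent together. Let $\beta_1,\dots,\beta_m\in\{0,1\}$ be independent of each other and of $\sigma$, each with mean $p^2$, and set

$$V:=\sum_{r=1}^m\sum_{i\ne j}\beta_r\,y_{r,i}y_{r,j}=\sum_{r=1}^m\beta_r\,(Y_r^2-1),\qquad\text{where }Y_r=\sum_i\sigma_{r,i}x_i.\tag{3}$$

The second equality uses $\sum_iy_{r,i}^2=1$. So $V$ is the unnormalized error of a dense sign matrix that keeps each row with probability $p^2$. Its summands are independent, and Lemma 2 controls each of them. We will see that every moment of $V$ is at least the corresponding moment of $W$.

This also explains the choice of $s$. The dense matrix keeps $mp^2=s^2/m$ rows on average. When $s=\varepsilon m$, this number and the permitted error $\varepsilon s$ both equal $\varepsilon^2m$. We are then asking for constant relative error from a dense matrix with about $\varepsilon^2m$ rows, and for that $O(\log(1/\delta))$ rows suffice.

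Two ingredients come from earlier work. Termwise domination of moments is used in [12, Section 4] and [4, Section 2] to pass to independent $\eta_{r,i}$. A factor $p^2$ per row also appears in both papers. Kane and Nelson obtain it at the end of their graph count, in which every graph has at least two vertices [12, Lemma 11 and Corollary 12]. The closest precedent is [4, Eq. (9)], which bounds a decoupled sparse row by a Gaussian one and gains a factor $p$ from each of the two decoupled vectors. Our observation is that termwise domination yields the factor $p^2$ by itself, for all rows at once.

## 4 Our SJLT analysis

▶ **Theorem 3.** *Let $\Pi$ have an SJLT distribution with parameters $1\le s\le m$. For every unit vector $x$ and every $\varepsilon>0$,*

$$\mathbb P\big(\,\big|\|\Pi x\|_2^2-1\big|>\varepsilon\big)<2\exp\left(-\frac{\varepsilon^2}{4/m+4\varepsilon/s}\right).\tag{4}$$

*In particular, for $0<\delta<1$, the guarantee (1) holds whenever $m\ge8\varepsilon^{-2}\ln(2/\delta)$ and $s\ge8\varepsilon^{-1}\ln(2/\delta)$.*

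We begin with the comparison of (2) and (3).

▶ **Lemma 4.** *For every integer $q\ge1$, we have $0\le\mathbb E\,W^q\le\mathbb E\,V^q$.*

**Proof.** Multiply out both powers. The terms are indexed by sequences of $q$ triples $(r_\ell,i_\ell,j_\ell)$ with $i_\ell\ne j_\ell$. One such sequence contributes

$$M\cdot\mathbb E\prod_\ell\eta_{r_\ell,i_\ell}\eta_{r_\ell,j_\ell}\ \text{ to }\mathbb E\,W^q\qquad\text{and}\qquad M\cdot\mathbb E\prod_\ell\beta_{r_\ell}\ \text{ to }\mathbb E\,V^q,$$

where $M=\mathbb E\prod_\ell y_{r_\ell,i_\ell}y_{r_\ell,j_\ell}$. We have $M\ge0$: it vanishes if some $y_{r,i}$ occurs an odd number of times, and otherwise it is a product of squares.

Suppose the sequence uses $k$ distinct rows. Because $i_\ell\ne j_\ell$, it uses at least two positions in each of these rows, and so at least $2k$ distinct variables $\eta_{r,i}$. Repeated factors can be dropped, as they take values in $\{0,1\}$. By (b) and $p\le1$,

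$$0\le\mathbb E\prod_\ell\eta_{r_\ell,i_\ell}\eta_{r_\ell,j_\ell}\le p^{2k}=\mathbb E\prod_\ell\beta_{r_\ell}.$$

Multiply by $M$ and sum over all sequences. ◀

**Proof of Theorem 3.** Let $0<t<1/2$. Since $W$ and $V$ are bounded, we may take expectations term by term in the exponential series. Lemma 4 then gives $\mathbb E\,e^{\pm tW}\le\mathbb E\,e^{tV}$ for both signs. By the independence of the summands in (3), and then by Lemma 2,

$$\mathbb E\,e^{tV}=\Big(1-p^2+p^2\,\mathbb E\,e^{t(Y_1^2-1)}\Big)^m\le\Big(1+\frac{p^2t^2}{1-2t}\Big)^m\le\exp\Big(\frac{mp^2t^2}{1-2t}\Big).$$

As in the usual chi-square tail bound (compare [13]), choose $t=\varepsilon/(2p+2\varepsilon)$. Then $t/(1-2t)=\varepsilon/(2p)$, so the last exponent equals $t\varepsilon s/2$. The indicator of the event $|W|>\varepsilon s$ is strictly smaller than $e^{-t\varepsilon s}(e^{tW}+e^{-tW})$. Hence

$$\mathbb P(|W|>\varepsilon s)<2e^{-t\varepsilon s/2}=2\exp\Big(-\frac{\varepsilon^2s}{4p+4\varepsilon}\Big),$$

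which is (4). The stated conditions on $m$ and $s$ give $4/m+4\varepsilon/s\le\varepsilon^2/\ln(2/\delta)$, and (1) follows. ◀

▶ **Remark.** Theorem 5 of [4] is phrased with $m=\Theta(\varepsilon^{-2}\log(1/\delta))$ and $s=\Theta(\varepsilon m)$. To recover that form, fix any $c>0$. By (4), the guarantee (1) holds as soon as

$$s\ge c\,\varepsilon m\qquad\text{and}\qquad m\ge4(1+1/c)\,\varepsilon^{-2}\ln(2/\delta).$$

In the customary range $\delta\le1/2$ we have $\ln(2/\delta)\le2\ln(1/\delta)$, so this is the required order of $m$.
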